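# Steady states of infinite-horizon stochastic linear programs on polytopes: existence and approximation

Claude

*Autonomous unpublished manuscript*

**Abstract** We study infinite-horizon stochastic linear programs as the discount factor tends to one. We assume finitely many i.i.d. scenarios, bounded costs, and relatively complete recourse on a polytope of states, but no ergodicity, controllability or Lipschitz condition. From every initial state, the normalized discounted values and the normalized finite-horizon values converge to the optimal long-run average cost. Stationary deterministic policies come arbitrarily close to this cost. The result extends to convex stage problems, and among compact convex state sets it then holds exactly for polytopes. We also give a hierarchy of finite linear programs. If constant-state policies exist with margin $\sigma$, level $m$ yields a dual bound and a feasible policy with normalized gap at most $1/(1+\sigma m)$, for every dimension and every discount factor, including one. Without the margin, approximating the limit is undecidable. Without recourse, the limit may not exist.

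**Keywords** Stochastic Programming · Average Cost · Vanishing Discount · Uniform Value

## 1 Introduction

Many planning problems have no natural last period: a reservoir or a bike sharing system is operated day after day, and the planner cares about its cost in steady state. Nannicini, Traversi and Wolfler Calvo [21] model these situations as infinite-horizon stochastic linear programs (LPs) with a discount factor $\delta<1$. They solve them with B², an extension of stochastic dual dynamic programming (SDDP) [24]. Dual bounds come from Benders cuts. Primal bounds come from *constant-state policies*, which return the system to the same state after every stage.

Two questions remain open. The first is whether a steady-state problem is being approximated at all. The discount factor makes the total cost finite, and the steady state corresponds to $\delta\to1$. In a dynamic program with infinitely many states, the cost per stage need not converge, and no single policy need be good for all large $\delta$. The second question is how to certify a policy when $\delta$ is close to one. Constant-state policies can be poor: the rebalancing experiments of [21] are stopped at gaps of 45–50%, although the dual bound settles quickly.

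This paper answers the first question for problems with finitely many i.i.d. scenarios, bounded costs, and relatively complete recourse on a polytope of states. Theorem 1 shows that the steady-state cost exists from every initial state. It is the limit of both the discounted and the finite-horizon values, and it is approached by stationary deterministic policies. Nothing is assumed about the dynamics beyond convexity, and the steady-state cost may depend discontinuously on the initial state. Theorem 3 gives a converse: every compact convex set that is not a polytope carries a convex problem with relatively complete recourse and no limit.

For the second question, we give a hierarchy of finite LPs whose variables are indexed by the last $m$ scenarios. Suppose that a constant state can be reached from the initial state and restored from a neighborhood of relative size $\sigma$. Theorem 2 then turns a solution of level $m$ into an exactly feasible policy. Its cost per stage exceeds the dual bound by at most $1/(1+\sigma m)$ times the range of the one-stage cost. For fixed $\sigma$, this is an additive approximation scheme that runs in polynomial time for all $\delta\in(0,1]$. Without the margin, the dual bounds still converge to the best steady-state cost, but no algorithm can produce converging primal bounds.

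Section 2 states the model, and Section 3 develops the tools. Section 4 constructs the policies and proves the existence theorem. Section 5 treats the hierarchy, Section 6 examines the assumptions, and Section 7 lists open questions. We first place the results among earlier work.

*Literature review.* Discounted and periodic versions of SDDP are developed in [10,21,30], and deterministic upper bounds in [29]. Ju and Lan [16] and Leclère [19] prove iteration bounds for the infinite horizon. These are exponential in the state dimension and diverge as $\delta\to1$. For finite horizons, methods with mild or no dependence on the dimension are studied in [2,18,33]. Stationary convex models of economic dynamics are treated under interiority conditions in [1].

For finitely many states and actions, the limit $\delta\to1$ was settled by Blackwell [5]. With finitely many states and compact action sets, the limit and stationary $\epsilon$-optimal policies exist [11,12], but optimal policies may not [3]. On general state spaces, one line of work bounds the relative value functions [13,28], which forces the optimal average cost to be constant. A second line, starting from partially observed problems [27], uses nonexpansiveness or equicontinuity [25,26,31]. LP bounds for nonergodic deterministic control appear in [8].

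The closest result to Theorem 1 is that of Venel and Ziliotto [31, Thm. 1]. It assumes that the finite-horizon values are equicontinuous and that the long-run value is continuous. Both conditions fail for a one-dimensional LP given in Section 2. We borrow from [26,31] the plan of passing to a limit of occupation measures and applying ergodic theory. The new points are that semicontinuity in one direction suffices, that a theorem of Gale, Klee and Rockafellar [14] supplies it, and the construction of stationary policies. To our knowledge, existence of the limit was not known for stochastic LPs under our assumptions.

## 2 Problem formulation and assumptions

Let $K=\{1,\dots,\kappa\}$ be the set of scenarios. In the problem (IHLP) of [21], a stage starts in a state $u$, a scenario $k$ is observed, and an action $x$ and a new state $y$ are chosen subject to

$$Ax-Tu+Gy\ge b_k,\qquad Dx\ge d_k,\qquad Wy\ge w_k. \tag{1}$$

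The cost is $c^\top x+h^\top y$. When the last two groups of constraints bound $x$ and $y$, we can shift and scale the cost so that it lies in $[0,1]$.

We work with a more general *convex model*. It consists of a nonempty compact convex set $Y\subset\mathbb R^n$ and closed convex sets

$$P_k\subseteq\mathbb R^n\times[0,1]\times Y,\qquad k\in K.$$

Here $(u,z,y)\in P_k$ means that in scenario $k$ one can move from $u$ to $y$ at cost $z$. For (IHLP), $P_k$ is obtained from (1) by projecting out $x$. Our assumptions are:

- (A1) The scenarios $k_1,k_2,\dots$ are i.i.d. on the finite set $K$, with probabilities $p_k>0$.
- (A2) $Y$ is a polytope.
- (A3) For every $u\in Y$ and $k\in K$ there is $(z,y)$ with $(u,z,y)\in P_k$.

Assumption (A3) is relatively complete recourse on all of $Y$. Assumption (A2) is stronger than the polynomial growth allowed in [21]; Section 6.2 shows that boundedness cannot simply be removed. On the other hand, all matrices and costs may depend on the scenario.

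Periodic data, and data driven by a finite Markov chain, are also covered. Write the chain as a sequence of i.i.d. random maps, append to the state the unit vector of the current mode, and take convex hulls of the state sets and of the transition sets. Unit vectors are extreme points of the simplex, so the moves available from the original states do not change. The deterministic initial stage of [21] is one such mode.

A *policy* $\pi$ from $u\in Y$ specifies $(z_t,y_t)$ as a function of $k_1,\dots,k_t$, with $y_0=u$ and $(y_{t-1},z_t,y_t)\in P_{k_t}$. Thus all policies are deterministic. A policy is *stationary* if $(z_t,y_t)$ is a fixed function of $(y_{t-1},k_t)$. Each stage has finitely many sample paths, so no measurability requirement is needed. A convex combination of policies is a policy from the same combination of initial states.

For $0<\delta<1$, define

$$J_\delta(\pi,u)=(1-\delta)\sum_{t\ge1}\delta^{t-1}\mathbb E z_t,\qquad J^N(\pi,u)=\frac1N\sum_{t=1}^N\mathbb E z_t .$$

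The two long-run criteria are

$$J_1(\pi,u)=\limsup_{N\to\infty}J^N(\pi,u),\qquad J_{\rm path}(\pi,u)=\mathbb E\Big[\limsup_{N\to\infty}\frac1N\sum_{t=1}^N z_t\Big].$$

The infima over $\pi$ are denoted $v_\delta$, $v^N$, $v_1$ and $v_{\rm path}$. They are convex functions from $Y$ to $[0,1]$.

For example, take $Y=[0,1]$, one scenario, the constraint $y\le2u$ and the cost $1-y$. Then $v_\delta(0)=1$, while $v_\delta(u)\to0$ for every $u>0$. The limit is neither constant nor continuous.

## 3 Steady states: preliminaries

The following fact from [14] is the only place where the existence proof uses (A2).

**Lemma 1** *If $Y$ is a polytope, every convex $f:Y\to[0,1]$ is upper semicontinuous (u.s.c.).*

*Proof* Fix $u\in Y$ and $\eta\in(0,1)$. For $y\in Y$, the point $y'=u+(y-u)/\eta$ satisfies the inequalities of $Y$ that are active at $u$. If $y$ is close to $u$, it also satisfies the others. Then $f(y)\le(1-\eta)f(u)+\eta f(y')\le f(u)+\eta$. □

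We assume (A1)–(A3) until the end of Section 5. For $f:Y\to[0,\infty]$, define

$$\mathcal Bf(u)=\sum_kp_k\inf_{(u,z,y)\in P_k}\big(z+f(y)\big),\qquad \mathcal Sf(u)=\sum_kp_k\inf_{(u,z,y)\in P_k}f(y).$$

Both operators are monotone, preserve convexity, and commute with adding constants. Every policy from $u$ satisfies $\mathbb Ef(y_t)\ge\mathcal S^tf(u)$.

If $f$ is lower semicontinuous (l.s.c.), compactness shows that the infima in $\mathcal Bf$ are attained and that $\mathcal Bf$ is l.s.c. Moreover, if l.s.c. functions $f_i$ increase to $f$, then $\mathcal Bf_i$ increases to $\mathcal Bf$. Indeed, fix $u$ and $k$, and let $(z,y)$ be a limit point of minimizers. The limit of the minima is at least $z+f_j(y)$ for every $j$, hence at least $z+f(y)$.

We now ask from which states a given cost $\lambda\ge0$ per stage can be sustained. Set

$$H_0(\lambda,\cdot)=0,\qquad H_{i+1}(\lambda,\cdot)=\big(\mathcal BH_i(\lambda,\cdot)-\lambda\big)_+,\qquad H=\sup_iH_i .$$

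By induction, $H_i$ is jointly convex in $(\lambda,u)$, l.s.c. in $u$, nonincreasing in $\lambda$, and nondecreasing in $i$. It vanishes for $\lambda\ge1$. Passing to the limit gives

$$\mathcal BH(\lambda,\cdot)\le H(\lambda,\cdot)+\lambda . \tag{2}$$

The function $H$ may take the value $+\infty$. Define the *sustainable cost*

$$\Lambda(u)=\inf\{\lambda\ge0: H(\lambda,u)<\infty\}\in[0,1].$$

The set where $H$ is finite is convex, so $\Lambda$ is convex. By Lemma 1, all the functions $\mathcal S^t\Lambda$ are u.s.c. Our candidate for the steady-state cost is

$$g(u)=\inf_{t\ge0}\mathcal S^t\Lambda(u), \tag{3}$$

the least expected sustainable cost after a finite transient.

A *decision* at $u$ is a tuple $d=(z_k,y_k)_{k\in K}$ with $(u,z_k,y_k)\in P_k$ for all $k$. The pairs $(u,d)$ with $u\in Y$ form a compact set $\mathcal D$. For a probability measure $\mu$ on $\mathcal D$, put $\operatorname{cost}(\mu)=\int\sum_kp_kz_k\,d\mu$. We call $\mu$ a *steady state* if

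$$\int\psi(u)\,d\mu=\int\sum_kp_k\psi(y_k)\,d\mu\qquad\text{for all continuous }\psi:Y\to\mathbb R. \tag{4}$$

The next proof uses the classical argument behind Hopf's maximal inequality and the filling scheme; see [17].

**Proposition 1** *Every steady state satisfies $\int\Lambda(u)\,d\mu\le\operatorname{cost}(\mu)$.*

*Proof* Let $\nu$ be the marginal law of $u$, and $\mu_u$ the conditional law of the decision. We may assume that $\mu_u$ is concentrated on decisions at $u$ for every $u$, by using the decision of least norm on a null set. Put

$$r(u)=\int\sum_kp_kz_k\,d\mu_u,\qquad Q\psi(u)=\int\sum_kp_k\psi(y_k)\,d\mu_u .$$

By (4), $\nu$ is invariant for the Markov kernel $Q$. The Borel sets $E$ with $Q1_E=1_E$ $\nu$-a.e. form a $\sigma$-algebra $\mathcal I$. For $E\in\mathcal I$ and bounded Borel $\psi$ we have $Q(1_E\psi)=1_EQ\psi$ a.e., and therefore $\int_EQ\psi\,d\nu=\int_E\psi\,d\nu$. Let $\gamma=\mathbb E_\nu[r\mid\mathcal I]$. It suffices to prove $\Lambda\le\gamma$ a.e.

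Fix a rational $\lambda\ge0$. Define $f_0=0$ and $f_{i+1}=(r-\lambda+Qf_i)_+$. These functions are bounded and increase to some $f$ with $f=(r-\lambda+Qf)_+$. Since $\mathcal B\psi\le r+Q\psi$, induction gives $H(\lambda,\cdot)\le f$.

Let $F=\{f<\infty\}$. On $F$ we have $Qf<\infty$, so $Q1_F\ge1_F$. The two sides have the same integral, hence $F\in\mathcal I$. It follows that

$$E=\{f=\infty\}\cap\{\gamma<\lambda\}\in\mathcal I .$$

The sets $E_i=E\cap\{f_{i+1}>0\}$ increase to $E$, and

$$\int_{E_i}(r-\lambda)\,d\nu=\int_{E_i}(f_{i+1}-Qf_i)\,d\nu\ge\int_E(f_{i+1}-Qf_i)\,d\nu=\int_E(f_{i+1}-f_i)\,d\nu\ge0 .$$

In the limit, $\int_E(\gamma-\lambda)\,d\nu=\int_E(r-\lambda)\,d\nu\ge0$, which forces $\nu(E)=0$. Thus $\Lambda\le\lambda$ a.e. on $\{\gamma<\lambda\}$. Letting $\lambda$ range over the nonnegative rationals gives $\Lambda\le\gamma$ a.e. □

## 4 Description of the policy and convergence

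Formula (3) suggests steering for a fixed number of stages and then sustaining a cost level. Such a policy needs a clock and must remember the level. We remove both by making the level a function of the state, and by charging a fictitious fee for each steering stage.

### 4.1 Description of the policy

Fix $\epsilon\in(0,1]$ and define

$$L(u)=\min\{\lambda\in\{0,\epsilon,2\epsilon,\dots\}:H(\lambda,u)<\infty\},\qquad \Phi=\inf_{t\ge0}\big(\epsilon t+\mathcal S^tL\big).$$

Then $0\le\Phi\le L\le\Lambda+\epsilon$, and $L$ takes finitely many values. Let $R=\{u:\Phi(u)=L(u)\}$. The stationary policy $\pi_\epsilon$ has two rules.

*Sustain.* At $u\in R$, put $\lambda=L(u)$ and choose a decision attaining $\mathcal BH(\lambda,\cdot)(u)$. By (2),

$$\sum_kp_k\big(z_k+H(\lambda,y_k)\big)\le H(\lambda,u)+\lambda<\infty . \tag{5}$$

In particular, $\Phi(y_k)\le L(y_k)\le L(u)=\Phi(u)$ for every $k$.

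*Steer.* At $u\notin R$, the infimum defining $\Phi(u)$ can be restricted to $t\ge1$, so $\Phi(u)\ge\epsilon+\mathcal S\Phi(u)$. Choose a decision with

$$\sum_kp_k\Phi(y_k)\le\Phi(u)-\epsilon/2 . \tag{6}$$

### 4.2 Upper bounds

**Lemma 2** *For every $u\in Y$,*

$$J_1(\pi_\epsilon,u)\le\Psi_\epsilon(u):=\epsilon+\inf_{t\ge0}\big(\epsilon t+\mathcal S^t\Lambda(u)\big).$$

*Proof* Since $\Phi\le\Psi_\epsilon$, it suffices to show $J_1(\pi_\epsilon,u)\le\Phi(u)$. Under $\pi_\epsilon$, the process $\Phi(y_t)$ is a nonnegative supermartingale. By (6), the expected number of visits outside $R$ is at most $2\Phi(u)/\epsilon$. After the last such visit, $L(y_t)$ is nonincreasing, hence eventually constant.

Split the path into segments at stopping times $\tau_1=0,\tau_2,\dots$ as follows. If $y_{\tau_i}\notin R$, put $\tau_{i+1}=\tau_i+1$. Otherwise, let $\tau_{i+1}$ be the first $t>\tau_i$ with $y_t\notin R$ or $L(y_t)\ne L(y_{\tau_i})$. If there is no such $t$, this and all later stopping times are $\infty$. By the previous paragraph, $\Pr(\tau_i<\infty)\to0$.

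Fix $N$, and let

$$X_i=\sum_{\tau_i\le t<\min(\tau_{i+1},N)}\big(z_{t+1}-\Phi(y_t)\big).$$

Put $\Gamma_i=1+H(L(y_{\tau_i}),y_{\tau_i})$ if $\tau_i<\infty$, and $\Gamma_i=0$ otherwise. This variable is finite and does not depend on $N$.

A segment starting outside $R$ has $X_i\le1$. On a segment starting in $R$, we have $\Phi(y_t)=\lambda:=L(y_{\tau_i})$ throughout. By (5), the partial sums of $z_{t+1}-\lambda$, plus $H(\lambda,\cdot)$ at the current state, form a supermartingale up to $\tau_{i+1}$. Optional stopping and $H\ge0$ give, in both cases,

$$\mathbb E[X_i\mid\text{history up to }\tau_i]\le\min(N,\Gamma_i).$$

The segments with index larger than $I$ contribute at most $N$ in total, and only if $\tau_{I+1}<\infty$. Using $\mathbb E\Phi(y_t)\le\Phi(u)$, we obtain

$$J^N(\pi_\epsilon,u)\le\Phi(u)+\sum_{i=1}^I\mathbb E\min(1,\Gamma_i/N)+\Pr(\tau_{I+1}<\infty).$$

Let $N\to\infty$, using bounded convergence, and then let $I\to\infty$. □

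### 4.3 Convergence

For the lower bound, we show that the occupation measures of nearly optimal policies accumulate at steady states.

**Lemma 3** *Let $f:Y\to[0,1]$ be u.s.c., with $\int f(u)\,d\mu\le\operatorname{cost}(\mu)$ for every steady state $\mu$. Then, for every $u\in Y$, both $\liminf_{\delta\uparrow1}v_\delta(u)$ and $\liminf_{N\to\infty}v^N(u)$ are at least $\inf_{t\ge0}\mathcal S^tf(u)$.*

*Proof* Both criteria have the form $\sum_t\theta_t\mathbb Ez_t$, with nonincreasing weights of sum one, and $\theta_1\to0$ in the limit considered. Given a policy from $u$, let $d_t$ be its decision at stage $t$, a function of $k_1,\dots,k_{t-1}$. Put $\mu'=\sum_t\theta_t\operatorname{Law}(y_{t-1},d_t)$. Then $\operatorname{cost}(\mu')$ is the cost of the policy, and

$$\int f\,d\mu'=\sum_t\theta_t\mathbb Ef(y_{t-1})\ge\inf_{t\ge0}\mathcal S^tf(u).$$

By summation by parts, the two sides of (4) for $\mu'$ differ by at most $2\theta_1\|\psi\|_\infty$.

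Choose a sequence of weights and policies with $\theta_1\to0$ whose costs tend to the lower limit in question. Along a subsequence, their measures $\mu_j$ converge weakly to some $\mu$. This is a steady state, and its cost is that lower limit. Since $f$ is u.s.c.,

$$\inf_{t\ge0}\mathcal S^tf(u)\le\limsup_j\int f\,d\mu_j\le\int f\,d\mu\le\operatorname{cost}(\mu).\qquad\square$$

The two bounds now combine into our main result.

**Theorem 1** *Consider a convex model satisfying (A1)–(A3), and let $g$ be defined by (3).*

*(i) For every $u\in Y$,*

$$\lim_{\delta\uparrow1}v_\delta(u)=\lim_{N\to\infty}v^N(u)=v_1(u)=v_{\rm path}(u)=g(u).$$

*(ii) The stationary policies $\pi_\epsilon$ satisfy $J_1(\pi_\epsilon,u)\to g(u)$ as $\epsilon\downarrow0$, for every $u\in Y$. Convergence is uniform on each compact set on which the restriction of $g$ is continuous. This includes all compact subsets of the relative interior of $Y$.*

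*(iii) For every $u\in Y$ and $\eta>0$, one stationary policy is $\eta$-optimal from $u$ for $J_\delta$ with all $\delta$ close enough to one, and for $J^N$ with all large enough $N$.*

*Proof* Proposition 1 and Lemma 3, with $f=\Lambda$, show that both lower limits are at least $g(u)$. For a bounded sequence, the upper limit of the Abel means is at most that of the Cesàro means. Hence both upper limits are at most $v_1(u)$. By Lemma 2,

$$v_1(u)\le J_1(\pi_\epsilon,u)\le\Psi_\epsilon(u),$$

and $\Psi_\epsilon\downarrow g$ as $\epsilon\downarrow0$. This proves (i) except for $v_{\rm path}$, and the pointwise claim in (ii). Choosing $\epsilon$ with $\Psi_\epsilon(u)<g(u)+\eta$ proves (iii).

Each $\Psi_\epsilon$ is u.s.c., being an infimum of u.s.c. functions. Dini's theorem applied to $\Psi_\epsilon-g$ gives the uniform convergence in (ii). The function $g=v_1$ is convex, hence continuous on the relative interior of $Y$.

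It remains to treat $v_{\rm path}$. Fatou's lemma gives $v_{\rm path}\ge v_1=g$. The function $v_{\rm path}$ is u.s.c. by Lemma 1. It satisfies $v_{\rm path}\le\mathcal Sv_{\rm path}$, because the first stage does not affect a long-run average. Lemma 3 therefore gives $g\ge v_{\rm path}$, once we show that $\int v_{\rm path}\,d\mu\le\operatorname{cost}(\mu)$ for every steady state.

Use the notation of Proposition 1. Draw $y_0$ from $\nu$, and at each stage draw the decision from $\mu_{y_{t-1}}$, using auxiliary randomness independent of $y_0$ and of the scenarios. The costs form a stationary sequence. By Birkhoff's theorem, their averages converge almost surely to a variable $Z$ with mean $\operatorname{cost}(\mu)$. Now fix $y_0=u$ and average $(z_t,y_t)$ over the auxiliary randomness. The sets $P_k$ are closed and convex, so this gives a policy from $u$. By Fatou's lemma its pathwise cost is at most $\mathbb E[Z\mid y_0=u]$, for $\nu$-a.e. $u$. Integrating over $u$ completes the proof. □

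## 5 Computation of primal and dual bounds

Theorem 1 gives no algorithm. We now fix an initial state $u_0\in Y$ and $\delta\in(0,1]$, and bound $v_\delta(u_0)$ by finite problems.

### 5.1 A hierarchy of relaxations

We use the standard interpretation of discounting as random restarts. Let $\mathcal A=K\cup K'$, where $K'$ contains a copy $k'$ of each scenario $k$. Put

$$q_k=\delta p_k,\qquad q_{k'}=(1-\delta)p_k,\qquad P_{k'}=\{(u,z,y):u\in\mathbb R^n,\ (u_0,z,y)\in P_k\}.$$

Thus a primed letter discards the current state and starts again from $u_0$. For $m\ge1$ and a *window* $s\in\mathcal A^m$, let $q_s=\prod_iq_{s_i}$. The steady-state problem of level $m$ is

$$
\begin{aligned}
\text{(SS-}m\text{)}\qquad \mathrm{LB}_m(\delta)=\min\ &\sum_{s\in\mathcal A^m}q_s\,z(s)\\
s\in\mathcal A^m:\quad&\Big(\sum_{k\in\mathcal A}q_k\,y(k,s_1,\dots,s_{m-1}),\ z(s),\ y(s)\Big)\in P_{s_m}.
\end{aligned}
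$$

For (IHLP), this is an LP with $(2\kappa)^m$ copies of (1). Relaxation by conditional expectation is a classical aggregation device [4,32]; here we condition on a sliding window.

When $\delta=1$, the windows in $K^m$ form a self-contained subproblem that does not involve $u_0$. Denote its value by $\mathrm{LB}_m^*$. Then $\mathrm{LB}_m^*\le\mathrm{LB}_m(1)$.

To obtain primal bounds, we ask for constant-state policies with a *margin* $\sigma\in(0,1]$:

- (A4) For every $\bar y\in Y$ there is $a\in Y$ with the following property. For every $k\in K$ and every $u\in\{u_0\}\cup\big(a+\sigma(Y-\bar y)\big)$, some $z$ satisfies $(u,z,a)\in P_k$.

There are two simple sufficient conditions. First, [21] finds a constant state $a$ by solving

$$Ax+(G-T)a\ge b_U,\qquad Dx\ge d_U,\qquad Wa\ge w_U,$$

where the right-hand sides are componentwise maxima over the scenarios. Suppose that the first group of rows has slack $\rho>0$, and that $a$ can be reached from $u_0$ in one stage in every scenario. Then (A4) holds whenever $\sigma\|T(y-\bar y)\|_\infty\le\rho$ for all $y,\bar y\in Y$.

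Second, if every state can be reached from every state in one stage in every scenario, (A4) holds with $a=\bar y$ and $\sigma=1$. With sufficiently large bounds on the actions, this covers the rebalancing model of [21]. It also covers their production model, if the backlog is capped and every item can be produced.

### 5.2 From the dual bound to a policy

A solution of (SS-$m$) is not a policy, because each stage starts from an average of the states left by the previous stage. Averaging over the length of the memory makes this mismatch telescope. For $s\in\mathcal A^m$ and $k\in\mathcal A$, write $s\circ k=(s_2,\dots,s_m,k)$.

**Lemma 4** *Let $(z,y)$ be feasible for (SS-$m$), and put $\bar y=\sum_sq_sy(s)$. There are functions $\tilde u,\tilde y:\mathcal A^m\to Y$ and $\tilde z:\mathcal A^m\to[0,1]$ with $\sum_sq_s\tilde z(s)=\sum_sq_sz(s)$ such that, for all $s$ and $k$,*

$$\big(\tilde u(s),\tilde z(s\circ k),\tilde y(s\circ k)\big)\in P_k,\qquad \tilde y(s)-\tilde u(s)=\frac{y(s)-\bar y}{m}. \tag{7}$$

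*The same holds for the subproblem on $K^m$ when $\delta=1$.*

*Proof* Let $y^{(j)}(s)$ and $z^{(j)}(s)$ be the $q$-averages of $y$ and $z$ over the first $m-j$ letters, keeping the last $j$ letters of $s$. Thus $y^{(m)}=y$ and $y^{(0)}=\bar y$. The constraints of (SS-$m$) are the case $j=m$ of

$$\big(y^{(j-1)}(s),\ z^{(j)}(s\circ k),\ y^{(j)}(s\circ k)\big)\in P_k .$$

Averaging over the first $m-j$ letters of $s\circ k$ gives the same relation for each $j=1,\dots,m$. Take

$$\tilde u=\frac1m\sum_{j=0}^{m-1}y^{(j)},\qquad \tilde y=\frac1m\sum_{j=1}^my^{(j)},\qquad \tilde z=\frac1m\sum_{j=1}^mz^{(j)} .$$

Convexity of $P_k$ gives the first part of (7), and telescoping gives the second. Each $z^{(j)}$ has the same mean as $z$. □

**Theorem 2** *Assume (A1)–(A3), and let $\delta\in(0,1]$ and $m\ge1$.*

*(i) We have $\mathrm{LB}_m(\delta)\le v_\delta(u_0)$.*

*(ii) Under (A4), an optimal solution of (SS-$m$) yields a policy $\pi$ from $u_0$ with*

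$$J_\delta(\pi,u_0)\le\mathrm{LB}_m(\delta)+\frac1{1+\sigma m}.$$

*After stage $m$, its state is a fixed function of the last $m$ scenarios.*

*(iii) With or without (A4), $g$ attains its minimum on $Y$, and the numbers $\mathrm{LB}_m^*$ are lower bounds that converge to it.*

*Proof* (i) Let $\delta<1$ and take any policy from $u_0$. Draw a two-sided i.i.d. sequence of letters with law $q$, and run the policy afresh from each primed letter. This gives a stationary process $(z_t,y_t)$. The time since the last primed letter is geometric, so $\mathbb Ez_t$ is the cost $J_\delta$ of the policy.

Let $(z(s),y(s))$ be the conditional expectation of $(z_t,y_t)$ given that the last $m$ letters are $s$. Since $y_{t-1}$ is independent of the letter at time $t$, its conditional expectation is $\sum_kq_ky(k,s_1,\dots,s_{m-1})$. By convexity, $(z,y)$ is feasible for (SS-$m$), with the same cost.

For $\delta=1$, take a limit point of optimal solutions as $\delta\uparrow1$. It is feasible, and its cost is at most $v_1(u_0)$ by Theorem 1.

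(ii) Apply Lemma 4 to an optimal solution, and let $a$ be given by (A4) for $\bar y$. Put $\theta=1/(1+\sigma m)$ and $\hat y=(1-\theta)\tilde y+\theta a$. Since $\theta\sigma=(1-\theta)/m$, equation (7) gives

$$\hat y(s)=(1-\theta)\tilde u(s)+\theta\big(a+\sigma(y(s)-\bar y)\big).$$

By (A4), for every letter $k\in\mathcal A$ one can move from $a+\sigma(y(s)-\bar y)$ to $a$ at cost at most one. Combine this move, with weight $\theta$, and the move in (7), with weight $1-\theta$. We obtain

$$\big(\hat y(s),\hat z(s,k),\hat y(s\circ k)\big)\in P_k,\qquad \hat z(s,k)\le(1-\theta)\tilde z(s\circ k)+\theta .$$

Given an initial window $s^0$, let $s^1=s^0\circ k_1'$ and $s^t=s^{t-1}\circ k_t$ for $t\ge2$. The first letter is primed, so these moves define a policy from $u_0$ with states $\hat y(s^t)$. Let $\pi$ be the average of these policies over $s^0$, with weights $q_{s^0}$.

Suppose $\delta<1$, and draw $t$ independently with probability $(1-\delta)\delta^{t-1}$. Then $s^t$ has law $(q_s)$, as one sees by splitting an i.i.d. sequence at its most recent primed letter. If $\delta=1$, then $s^t$ has this law for every $t>m$. In both cases, $J_\delta(\pi,u_0)\le(1-\theta)\mathrm{LB}_m(\delta)+\theta$.

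(iii) Part (i) holds for every $u_0$, so $\mathrm{LB}_m^*\le\inf g$. Apply Lemma 4 to an optimal solution on $K^m$. For a random window $s$, let $\mu_m$ be the law of the state $\tilde u(s)$ together with the decision $(\tilde z(s\circ k),\tilde y(s\circ k))_{k\in K}$. Its cost is $\mathrm{LB}_m^*$.

For an independent random scenario $k$, the windows $s$ and $s\circ k$ have the same law. Moreover, $\|\tilde y-\tilde u\|\le\operatorname{diam}(Y)/m$. Hence every weak limit point $\mu$ of $(\mu_m)$ is a steady state. By Proposition 1,

$$\inf g\le\int g\,d\mu\le\int\Lambda\,d\mu\le\operatorname{cost}(\mu)\le\inf g .$$

Thus the infimum is attained, and $\mathrm{LB}_m^*$ converges to it. □

Take $m=\lceil1/(\sigma\epsilon)\rceil$. For rational instances of (IHLP) satisfying (A1)–(A4), and fixed $\sigma$ and $\epsilon$, one LP of polynomial size then determines $v_\delta(u_0)$ within $\epsilon$. The discount factor may be part of the input, written in binary. The size is exponential in $1/(\sigma\epsilon)$, and we make no claim about practical performance.

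The order $1/m$ cannot be improved for policies with this memory, even when $\sigma=1$. Let $Y=[0,1]$ and allow all moves. In scenario $j\in\{0,1\}$, which has probability $1/(2m+2)$, require $z\ge|y-j|$. In a third scenario, require $z\ge|y-u|$. Clearly $g=0$.

A policy whose state is a fixed function of the last $m$ scenarios is in one and the same state $y^\circ$ after $m$ consecutive occurrences of the third scenario. A block consisting of $j$ followed by such a run therefore costs at least $|y^\circ-j|$. These blocks are disjoint, so the average cost is at least

$$\frac1{2m+2}\Big(\frac m{m+1}\Big)^m\ge\frac1{2e(m+1)} .$$

## 6 Necessity of the assumptions

Let $(\zeta_t)_{t\ge0}$ be the sequence $1,0,0,1,1,1,1,\dots$, made of alternating blocks of lengths $1,2,4,\dots$. Its Cesàro means have limit points $1/3$ and $2/3$. Its Abel means also diverge: by the Hardy–Littlewood theorem, convergence of the Abel means of a bounded sequence implies convergence of its Cesàro means [15].

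### 6.1 State sets other than polytopes

**Theorem 3** *A nonempty compact convex set $Y\subset\mathbb R^n$ is a polytope if and only if $\lim_{\delta\uparrow1}v_\delta(u)$ exists for every $u\in Y$ in every convex model on $Y$ satisfying (A1) and (A3). The equivalence also holds when only models with one scenario are allowed.*

*Proof* One direction is Theorem 1. If $Y$ is not a polytope, it has infinitely many extreme points. Choose distinct extreme points $e_0,e_1,\dots$ converging to a point different from all of them, and pairwise disjoint open balls $B_i$ centered at $e_i$. Let $C$ be the closure of

$$\bigcup_i\{(u,\zeta_{i+1},e_{i+1}):u\in Y\cap B_i\}\ \cup\ \Big\{(u,0,u):u\in Y\setminus\bigcup_iB_i\Big\}.$$

The set $P_1=\operatorname{conv}C$ is compact and satisfies (A3). The only point of $C$ with first component $e_i$ is $(e_i,\zeta_{i+1},e_{i+1})$. Since $e_i$ is extreme, the same is true of $P_1$. Thus there is exactly one policy from $e_0$, and its costs are $\zeta_1,\zeta_2,\dots$. □

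### 6.2 Problems without recourse

Finitely many linear constraints can force the same oscillation. The construction combines the simulation of circuits by LPs [9] with the fact that heavy discounting can make complicated dynamics optimal [7,22]. Complementary slackness then turns optimality into feasibility.

**Proposition 2** *There is a rational instance of (IHLP), with one scenario and bounded variables, that is feasible from a state $u_0$ at which neither $v_\delta$ nor $v^N$ converges.*

*Proof* Start from $(\alpha_0,\beta_0,\zeta_0)=(\frac12,1,1)$ and iterate

$$
\begin{aligned}
\alpha_t&=\tfrac14\alpha_{t-1}+\big(\tfrac74\alpha_{t-1}-2+2\zeta_{t-1}\big)_+,\\
\beta_t&=\tfrac14\beta_{t-1}+\big(\tfrac74\beta_{t-1}-2\zeta_{t-1}\big)_+,\\
\zeta_t&=\zeta_{t-1}-(2\alpha_t-1)_++(2\beta_t-1)_+ .
\end{aligned}
$$

From $(2^{-\ell},1,1)$, each step doubles $\alpha$ and divides $\beta$ by four, until $(1,2^{-2\ell},0)$ is reached after $\ell$ steps. The roles are then exchanged. Hence $(\zeta_t)$ is the sequence defined above.

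Collect the three variables and the four positive parts in a vector $\xi_t$. Add a coordinate that is zero at time zero and one afterwards; one minus this coordinate can be used to supply the initial values. The recurrence takes the form

$$\xi_0=0,\qquad \xi_t=(E\xi_t+M\xi_{t-1}+e)_+, \tag{8}$$

with rational data and $E$ strictly lower triangular. The orbit lies in the unit box. After a positive rational diagonal scaling of the coordinates and of the box, we may assume $\|E^\top\|_\infty\le1/8$. Choose a rational $\gamma\in(0,1)$ with $\gamma\|M^\top\|_\infty\le1/8$.

The state of the LP is $(\xi_t,\lambda_t,r_t)$, with initial value zero. The vector $\xi_t$ lies in the box, $0\le\lambda_t\le2\cdot\mathbf 1$, and $|r_t|\le\bar r$. Here $\bar r$ is a rational bound on $|\lambda^\top M\xi|$ over these ranges. The cost is the unscaled $\zeta$-coordinate. For $t\ge1$, impose

$$
\begin{aligned}
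\xi'_t&:=\xi_t-E\xi_t-M\xi_{t-1}-e\ \ge0,\\
\lambda'_{t-1}&:=\mathbf 1+E^\top\lambda_{t-1}+\gamma M^\top\lambda_t-\lambda_{t-1}\ \ge0,\\
\gamma r_t&=r_{t-1}-\mathbf 1^\top\xi_t+e^\top\lambda_t .
\end{aligned}
$$

These constraints have the form (1). Expanding the definitions gives

$$\lambda_t^\top\xi'_t+\xi_t^\top\lambda'_t=\mathbf 1^\top\xi_t-e^\top\lambda_t-\lambda_t^\top M\xi_{t-1}+\gamma\lambda_{t+1}^\top M\xi_t . \tag{9}$$

For a feasible infinite sequence, multiply (9) by $\gamma^{t-1}$ and sum over $t\ge1$. The right-hand side telescopes to $r_0-\lambda_1^\top M\xi_0=0$. All products on the left are nonnegative, so they all vanish. Since $\lambda_t+\lambda'_t\ge\frac12\mathbf 1$, in each coordinate either $\xi_t$ or $\xi'_t$ is zero. This is (8), which determines $\xi_t$ uniquely. Thus every feasible sequence has costs $\zeta_t$.

To prove feasibility, take the orbit of (8). Let $\Delta_t$ be the diagonal 0–1 matrix marking the positive coordinates of $\xi_t$. The equations

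$$\lambda_t=\Delta_t\big(\mathbf 1+E^\top\lambda_t+\gamma M^\top\lambda_{t+1}\big),\qquad t\ge1,$$

have a solution, because the right-hand side is a contraction of the set of sequences with entries in $[0,2]$ into itself. With $\lambda_0=0$, this solution has $\lambda'_t\ge0$ for all $t\ge0$, and the left-hand side of (9) vanishes. Therefore $r_t=\lambda_{t+1}^\top M\xi_t$ satisfies the last constraint. □

The same example shows that complete recourse does not suffice when states and costs are unbounded. Add a state variable $\omega_t\ge0$ with $\omega_0=0$ and $\omega_t\ge2\omega_{t-1}$. Relax each of the other linking inequalities by $\omega_t$, and add $\omega_t$ to the cost. For $\delta\ge1/2$, any violation has infinite discounted cost, so $v_\delta(u_0)$ is unchanged.

### 6.3 Problems without a margin

We use the undecidability of the emptiness problem for probabilistic automata [6,23], which is applied to partially observed problems in [20]. The input consists of rational column-stochastic matrices $M_1,M_2$, a rational probability vector $u_0$, a vector $f\in\{0,1\}^n$ and a rational $\eta\in(0,1)$. No algorithm decides whether $f^\top M_{j_\ell}\cdots M_{j_1}u_0>\eta$ for some word $j_1\cdots j_\ell$.

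**Proposition 3** *No algorithm distinguishes $g(u_0)=0$ from $g\equiv1$ for rational instances of (IHLP) that satisfy (A1)–(A3), have three scenarios, and have a state that can be kept constant. Consequently, no algorithm produces upper bounds converging to $\min g$ on all such instances.*

*Proof* We may assume $f^\top u_0\le\eta$. Put $M_3=u_0\mathbf 1^\top$ and

$$Y=\{y\ge0:\ \mathbf 1^\top y\le1,\ f^\top y\le\eta\,\mathbf 1^\top y\}.$$

The three scenarios are equally likely. Scenario $k$ requires $y\in Y$ and $y\le M_ku$, and the cost is $1-\mathbf 1^\top y$. Only the right-hand side needs to be random: impose $y-M_ju\le\mathbf 1$ for $j\ne k$, which is redundant, and $y-M_ku\le0$. The move to $y=0$ is always feasible, so (A3) holds and $0$ can be kept constant.

If no word exceeds the threshold, $y_t=M_{k_t}y_{t-1}$ is feasible from $u_0$ at zero cost.

Otherwise, let $j_1\cdots j_\ell$ be such a word, and put $u'=M_{j_\ell}\cdots M_{j_1}u_0$. Since $u'\notin Y$,

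$$\rho=\max\{\mathbf 1^\top y:\ y\in Y,\ y\le u'\}<1 .$$

The mass $\mathbf 1^\top y_t$ never increases. If it equals $\alpha>0$ before the block of scenarios $3,j_1,\dots,j_\ell$, the state $y$ after the block satisfies $y/\alpha\le u'$ and $y/\alpha\in Y$. Its mass is therefore at most $\rho\alpha$. The block occurs infinitely often almost surely, so the mass tends to zero under every policy from every state. Hence $g\equiv1$.

Finally, converging upper bounds and the lower bounds of Theorem 2(iii) would together distinguish the two cases. □

## 7 Conclusions

With finitely many i.i.d. scenarios, bounded costs, and relatively complete recourse on a polytope, an infinite-horizon stochastic LP has a well-defined steady-state cost. Discounting and truncation both converge to it, and stationary policies approach it. For convex stage problems, this property characterizes polytopes among compact convex state sets.

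The experiments of [21] found dual bounds easier to obtain than primal bounds. In the undiscounted limit, this asymmetry is intrinsic: converging dual bounds on the best steady-state cost can always be computed under our assumptions, whereas converging primal bounds cannot. A margin around the constant state removes the asymmetry, at a rate that depends only on the margin.

We leave three questions open. Does a single stationary policy come within $\epsilon$ of $g$ on all of $Y$ when $g$ is discontinuous? Does Theorem 1 hold for nested risk measures? Can the window structure of (SS-$m$) be combined with Benders cuts to close the gaps observed in practice?

## References

1. Arkin, V.I., Evstigneev, I.V.: Stochastic Models of Control and Economic Dynamics. Academic Press (1987)
2. Barros, P., Guigues, V., Liang, J., Monteiro, R.: Dimension-free complexity guarantees for dual dynamic programming. arXiv:2606.10203 (2026)
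3. Bather, J.: Optimal decision procedures for finite Markov chains. Part I: Examples. Advances in Applied Probability **5** (1973)
4. Birge, J.R.: Aggregation bounds in stochastic linear programming. Mathematical Programming **31** (1985)
5. Blackwell, D.: Discrete dynamic programming. Annals of Mathematical Statistics **33** (1962)
6. Blondel, V.D., Canterini, V.: Undecidable problems for probabilistic automata of fixed dimension. Theory of Computing Systems **36** (2003)
7. Boldrin, M., Montrucchio, L.: On the indeterminacy of capital accumulation paths. Journal of Economic Theory **40** (1986)
8. Borkar, V.S., Gaitsgory, V., Shvartsman, I.: LP formulations of discrete time long-run average optimal control problems: the non-ergodic case. arXiv:1812.04790 (2018)
9. Dobkin, D., Lipton, R.J., Reiss, S.: Linear programming is log-space hard for P. Information Processing Letters **8** (1979)
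10. Dowson, O.: The policy graph decomposition of multistage stochastic programming problems. Networks **76** (2020)
11. Dynkin, E.B., Yushkevich, A.A.: Controlled Markov Processes. Springer (1979)
12. Feinberg, E.A.: The existence of a stationary ε-optimal policy for a finite Markov chain. Theory of Probability and Its Applications **23** (1978)
13. Feinberg, E.A., Kasyanov, P.O., Zadoianchuk, N.V.: Average cost Markov decision processes with weakly continuous transition probabilities. Mathematics of Operations Research **37** (2012)
14. Gale, D., Klee, V., Rockafellar, R.T.: Convex functions on convex polytopes. Proceedings of the American Mathematical Society **19** (1968)
15. Hardy, G.H.: Divergent Series. Oxford University Press (1949)
16. Ju, C., Lan, G.: Dual dynamic programming for stochastic programs over an infinite horizon. arXiv:2303.02024 (2023)
17. Krengel, U.: Ergodic Theorems. De Gruyter (1985)
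18. Lan, G., Zhou, Z.: Dynamic stochastic approximation for multi-stage stochastic optimization. arXiv:1707.03324 (2017)
19. Leclère, V.: SDDP has polynomial iteration complexity in the horizon. arXiv:2610.12713 (2026)
20. Madani, O., Hanks, S., Condon, A.: On the undecidability of probabilistic planning and related stochastic optimization problems. Artificial Intelligence **147** (2003)
21. Nannicini, G., Traversi, E., Wolfler Calvo, R.: A Benders squared (B²) framework for infinite-horizon stochastic linear programs. Mathematical Programming Computation **13** (2021)
22. Nishimura, K., Yano, M.: Chaotic solutions in dynamic linear programming. Chaos, Solitons & Fractals **7** (1996)
23. Paz, A.: Introduction to Probabilistic Automata. Academic Press (1971)
24. Pereira, M., Pinto, L.: Multi-stage stochastic optimization applied to energy planning. Mathematical Programming **52** (1991)
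25. Renault, J.: Uniform value in dynamic programming. Journal of the European Mathematical Society **13** (2011)
26. Renault, J., Venel, X.: Long-term values in Markov decision processes and repeated games, and a new distance for probability spaces. Mathematics of Operations Research **42** (2017)
27. Rosenberg, D., Solan, E., Vieille, N.: Blackwell optimality in Markov decision processes with partial observation. Annals of Statistics **30** (2002)
28. Schäl, M.: Average optimality in dynamic programming with general state space. Mathematics of Operations Research **18** (1993)
29. Shapiro, A., Cheng, Y.: Dual bounds for periodical stochastic programs. Operations Research **71** (2023)
30. Shapiro, A., Ding, L.: Periodical multistage stochastic programs. SIAM Journal on Optimization **30** (2020)
31. Venel, X., Ziliotto, B.: Pathwise uniform value in gambling houses and partially observable Markov decision processes. arXiv:1505.07495 (2015)
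32. Wright, S.E.: Primal-dual aggregation and disaggregation for stochastic linear programs. Mathematics of Operations Research **19** (1994)
33. Zhang, J., Jaillet, P.: Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. arXiv:2506.15392 (2025)
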